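# The Efficiency Limit of Deterministic Truthful Stepwise Resource Allocation with Local Reports

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the extended subsidized exchange mechanism of Gao, Zhao, and Shen, a resource moves in small irrevocable steps, a user reports only the value of its next step, and each step is settled at once without loss to any party. This paper determines how efficient a deterministic truthful mechanism of this form can be when $N$ users with private concave valuations compete for $m\ge N\ln N$ steps of a resource. Every such mechanism loses a factor of at least $\frac14(\ln N-1)$ in worst-case sum-valuation. We construct one that loses at most $\frac14\ln N+O(\log^*N)$. The lower bound holds for strictly concave valuations. It carries over to subsidized exchange, even with a single supplier whose valuation is known. Both immediate settlement and determinism are needed for the logarithmic loss. With the same local reports, the loss is $O(\log^*N)$ if charges can wait until the end, and it is constant in expectation if the center may randomize.

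## I. Introduction

### A. Motivation

Gao, Zhao, and Shen [1] study network utility maximization when valuations are local information. In their user-centric problem (UCP), a center maximizes the sum-valuation of the users. In their network-centric problem (NCP), it pays the users to move toward an allocation that it prefers. For the multiuser NCP, they propose the extended subsidized exchange mechanism (ESEM).

The protocol of ESEM has three attractive features. A user evaluates only one step from its current operating point. A step is never taken back. Each step is settled when it is made and leaves no party worse off. However, [1] gives no efficiency guarantee, and it is natural to ask how far a redesign within this protocol could go.

The protocol alone causes no loss: with honest users, giving each step to the highest report solves the UCP exactly. Incentives alone cause no loss either, since the Vickrey auction [2] solves the UCP from complete reports. The difficulty is to have both. Vickrey payments depend on the values of steps that the other users did not receive, and local reports reveal only one such value per user.

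### B. Related Works

Ausubel's clinching auction [3] reaches the Vickrey outcome incrementally, but it asks for demands far above what a user holds. The closest upper bound is due to Gkatzelis, Markakis, and Roughgarden [4]. They obtain an $O(\log N)$ approximation for decreasing marginal values with a deferred-acceptance auction, in which a shrinking set of bidders clinches growing quantities. Our main mechanism has the same outline, so the order $\log N$ of its guarantee is not new. The new parts are the price rule, the constant $1/4$, and the matching lower bound.

Immediate settlement is called promptness by Cole, Dobzinski, and Fleischer [5]. Babaioff, Blumrosen, and Roth [6] prove lower bounds for prompt mechanisms when the supply is unknown. They combine bid-independent prices with independent heavy-tailed values, and we borrow this approach. In our problem the supply is known, and it is the valuations that are revealed gradually.

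The cost of computing payments without counterfactual observations is also known from truthful bandit mechanisms [7], [8]. Randomized rebates can overcome it [9], but rebates are excluded here. Ron and Schoepflin [10] give a randomized constant approximation for decreasing marginal values, which reads the entire valuations of a sample of bidders. Our randomized mechanism cannot do so. It learns prices from geometrically growing samples, an idea used in [11].

### C. Our Contributions

We call a mechanism with the three features above *stepwise*. The following results concern the UCP with concave valuations and $m\ge N\ln N$ steps. Truthful means ex post incentive compatible.

First, we show that no deterministic truthful stepwise mechanism approximates the optimum within a factor smaller than $\frac14(\ln N-1)$ (Theorem 1). No symmetry, service order, or form of pricing is assumed. The bound also applies to subsidized exchange in the NCP (Corollary 1).

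Second, we construct a deterministic truthful stepwise mechanism with factor $\frac14\ln N+O(\log^*N)$, where $\log^*$ is the iterated logarithm (Theorem 2). The lower bound is therefore tight, including its leading constant.

Third, we identify what causes the loss. Deferring the charges reduces it to $O(\log^*N)$ (Theorem 3), and randomization reduces it to a constant in expectation (Theorem 4).

## II. System Model

### A. Valuations and Local Information

The set of users is $\mathcal U=\{1,\dots,N\}$ with $N\ge3$, and $\mathcal U_{-j}=\mathcal U\setminus\{j\}$. The resource consists of $m$ steps of size $\delta$. There is no separate limit per user, i.e., $x^{\max}=X^{\max}$ in the notation of [1].

User $i$ has a nondecreasing concave valuation $v_i$ with $v_i(0)=0$. Its *type* is the sequence
$$\varphi_{i,k}=v_i(k\delta)-v_i((k-1)\delta),\qquad \varphi_{i,1}\ge\dots\ge\varphi_{i,m}\ge0 .$$
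We set $\varphi_{i,m+1}=0$.

### B. The User-Centric Problem

Let $x_i$ be the number of steps held by user $i$. The sum-valuation and its optimum are
$$W(\mathbf x)=\sum_i\sum_{k\le x_i}\varphi_{i,k},\qquad \mathrm{OPT}=\max\Big\{W(\mathbf x):\sum_ix_i\le m\Big\}.\tag{1}$$
An optimal allocation contains at most $m$ steps outside any given $\mathbf x$. Therefore
$$\mathrm{OPT}\le W(\mathbf x)+m\max_i\varphi_{i,x_i+1}.\tag{2}$$

## III. Stepwise Mechanisms and Incentive Compatibility

A *stepwise mechanism* starts from $\mathbf x=\mathbf 0$ and obeys three rules.

- **Local reports.** Each user reports the value of its next step. At allocation $\mathbf x$, the center thus knows the reported $\varphi_{i,k}$ for $k\le x_i+1$ and nothing more.
- **Irrevocable steps.** In each iteration the center either stops or delivers one step to a user of its choice. At most $m$ steps are delivered.
- **Immediate settlement.** On delivery, the user is charged an amount between zero and its report for that step. There are no other transfers.

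Decisions may be arbitrary measurable functions of the history. The utility of a user is its valuation minus its charges. As in [1], a user who lies keeps its reports consistent with some type. A deterministic mechanism is *ex post incentive compatible* (EPIC) if, for all types of the other users, no user gains by acting as a different type. It has *ratio* $R$ if its final allocation satisfies $W\ge\mathrm{OPT}/R$ for all types.

When $m\ge N$, giving $\lfloor m/N\rfloor$ free steps to everyone has ratio at most $2N$. The asymptotic upper bounds below therefore need to be proved only for large $N$.

## IV. Limit of Deterministic Mechanisms: A Lower Bound

In this section, fix any $\rho>0$ and restrict the types to strictly decreasing sequences in $(0,\rho]$. Such sequences are the increments of twice differentiable, strictly concave, increasing valuations, as assumed in [1]. The restriction only strengthens the lower bound. Fix a deterministic EPIC stepwise mechanism with ratio $R$ on these types.

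**Lemma 1**: Given the types of $\mathcal U_{-j}$, there are prices $p_1,\dots,p_m\in[0,\infty]$ with the following properties for every type of user $j$. Its $k$th step, if delivered, costs $p_k$. Its final allocation maximizes $\sum_{k\le x}(\varphi_{j,k}-p_k)$ over $x$.

*Proof*: See Appendix A.

Fix $\epsilon>0$ and $M>1$. Choose a strictly decreasing positive sequence $h$ with $h_1\le(1+\epsilon)h_m$ and $Mh_1\le\rho$. For $\boldsymbol\ell\in[1,M]^N$, let $x_i(\boldsymbol\ell)$ be the final allocation of user $i$ when the users have the nearly linear types $\ell_1h,\dots,\ell_Nh$.

**Lemma 2**: If $1\le z\le\max_i\ell_i$, then
$$\sum_i\ell_i\Big[x_i\big(\min\{\ell_i,z\},\boldsymbol\ell_{-i}\big)+1\Big]\ge\frac{zm}{(1+\epsilon)R}.\tag{3}$$

*Proof*: See Appendix B.

Lemma 2 reflects the fact that the center cannot charge a high price until it has seen a proportional amount of value. Otherwise, all unseen steps might be worthless, and the price would turn away the only user who matters. Value can be seen only by delivering steps, so every price scale consumes part of the resource. Summing over the scales gives the lower bound.

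**Theorem 1**: Every deterministic EPIC stepwise mechanism has ratio
$$R\ge\frac{m}{m+N}\cdot\frac{H_N}{4},\qquad H_N=\sum_{n=1}^N\frac1n,\tag{4}$$
even on strictly decreasing types in $(0,\rho]$. In particular, $R\ge\frac14(\ln N-1)$ if $m\ge N\ln N$.

*Proof*: See Appendix C.

## V. Attaining the Limit: The Trimmed Pricing Mechanism

We return to general types. Fix an integer $K$ with $N\le K\le m$. Suppose each user could buy up to $K$ steps, at a price equal to the value delivered so far divided by $K$. Then (2) would give ratio $1+m/K$. This rule is not truthful, because a user affects both the value delivered and which steps of the others are observed.

We therefore price user $j$ by a simulation without $j$. Such a simulation has lower prices and may need values that were never reported. To prevent this, each simulation ignores a number of the highest values. The number falls by one per round, so that earlier rounds reveal everything needed by later rounds.

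For $\mathcal S\subseteq\mathcal U$ and an integer $r\ge0$, delete the $r$ largest entries from the list $(\varphi_{i,k})_{i\in\mathcal S}$, or all entries if $|\mathcal S|\le r$. Let $G_k^{\mathcal S,r}(z)$ be the sum of the remaining entries that are at least $z$. Define $\lambda_0^{\mathcal S,r}=0$ and, for $1\le k\le K$,
$$\lambda_k^{\mathcal S,r}=\max\Big\{z\ge\lambda_{k-1}^{\mathcal S,r}:\ K\big(z-\lambda_{k-1}^{\mathcal S,r}\big)\le G_k^{\mathcal S,r}(z)\Big\}.\tag{5}$$
The maximum exists because $G_k^{\mathcal S,r}$ is nonnegative, nonincreasing, and left-continuous. We abbreviate $\lambda_k^{\mathcal U,r}$ to $\lambda_k^r$.

Rounds are numbered downward, $r=T,\dots,1$, with
$$T=\lceil(1+\ln N)^3\rceil,\qquad f(r)=e^{1-r^{1/3}},\qquad s_r=\lceil Kf(r)\rceil,\tag{6}$$
and $s_{T+1}=0$. Note that $s_1=K$. In round $r$, user $j$ is offered the steps $k\in(s_{r+1},s_r]$ at the price
$$p_{j,r}=\lambda_{s_{r+1}}^{\mathcal U_{-j},\,r-1}.\tag{7}$$

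> **Algorithm 1** Trimmed Pricing Mechanism (TPM)
>
> For $r=T,T-1,\dots,1$:
> 1. Compute every $p_{j,r}$ from (5) and (7), entering zero for the value of each undelivered step.
> 2. For each user $j$ with $x_j=s_{r+1}$: while $x_j<s_r$ and $\varphi_{j,x_j+1}>p_{j,r}$, deliver one step to $j$ and charge $p_{j,r}$.

We analyze TPM without the supply constraint and then choose $K$ so that the constraint always holds.

**Lemma 3**: The prices computed by TPM equal those defined by (7) from the complete types. They do not decrease from one round to the next. Moreover, $Kp_{j,r}\le W$, where $W$ is the final sum-valuation.

*Proof*: See Appendix D.

Lemma 3 provides truthfulness and efficiency. It remains to bound the resource used. For a fixed $r$, let $n_k$ be the number of entries of $(\varphi_{i,k})_{i\in\mathcal U}$, other than the $r$ largest, that exceed $\lambda_k^r$.

**Lemma 4**: The sequence $n_k$ is nonincreasing, and $n_k\le K/k$. For integers $1\le A\le B\le K$,
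$$\sum_{k=A+1}^{B}n_k\le K+\frac K4\sum_{k=A}^{B-1}\frac1k.\tag{8}$$

*Proof*: See Appendix E.

The pointwise bound $K/k$ is thus four times too large on average. Users far above the price raise it quickly, while users near the price soon drop out. The proof completes a square as in the classical proof of Hardy's inequality [12], which has the same constant.

**Lemma 5**: TPM delivers at most $K\Gamma_N$ steps, where $\Gamma_N=\frac14\ln N+O(\log^*N)$ depends only on $N$.

*Proof*: See Appendix F.

**Theorem 2**: If $m\ge N\ln N$, there is a deterministic EPIC stepwise mechanism with ratio $\frac14\ln N+O(\log^*N)$. For large $N$, TPM with $K=\lfloor m/\Gamma_N\rfloor$ is such a mechanism.

*Proof*: See Appendix G.

## VI. Beyond the Limit: Deferred Charges and Randomization

The next two theorems keep local reports and irrevocable steps. Each removes one other hypothesis of Theorem 1.

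**Theorem 3**: Let $m\ge N\ln N$. Suppose the charge for each step, still between zero and its reported value, may be fixed after the last delivery. Then there is a deterministic EPIC mechanism with ratio $O(\log^*N)$.

*Proof*: See Appendix H.

**Theorem 4**: Let $m\ge N\ln N$. There is a probability distribution over deterministic EPIC stepwise mechanisms such that $\mathbb E[W]\ge\mathrm{OPT}/C$ for all types, where $C$ is an absolute constant.

*Proof*: See Appendix I.

*Remark 1*: ESEM draws its trading pairs at random. Theorem 1 constrains a randomized design when truthfulness and the ratio are required for every outcome of the draws. Theorem 4 shows that it cannot be extended to expected efficiency.

*Remark 2*: The constants in the upper bounds are large and have not been optimized. These bounds describe growth in $N$, and no advantage for small networks is claimed.

## VII. Application on Subsidized Exchange

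Consider the NCP with an additional user $0$, who holds all $m$ steps and values each at a known amount $\rho$. The other users have private types bounded by $\rho$, so the initial allocation solves the UCP. The center gains $\theta=\rho$ whenever a step moves from user $0$ to another user. In the device-to-device scenario of [1], user $0$ could be a link whose transmit power disturbs cellular traffic.

As in ESEM, suppose that steps leave user $0$ one at a time, irrevocably and on the basis of local reports. Each exchange is settled at once among its two users and the center, and none of the three loses from it.

**Corollary 1**: For every deterministic EPIC mechanism of this form, the worst-case ratio of the best possible total gain of the users and the center to the gain achieved is at least the right-hand side of (4).

*Proof*: Giving user $j$ its $k$th step creates the total gain $\theta-\rho+\varphi_{j,k}=\varphi_{j,k}$. User $0$ must receive at least $\rho$, so the center avoids a loss only if the charge to $j$ is nonnegative. User $j$ avoids a loss only if the charge is at most $\varphi_{j,k}$. The mechanism is therefore stepwise on $\mathcal U$, and Theorem 1 applies. ∎

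## VIII. Conclusion

For the UCP with $m\ge N\ln N$ steps, the best ratio of a deterministic truthful stepwise mechanism is $\frac14\ln N$, up to an additive $O(\log^*N)$. The same lower bound limits deterministic redesigns of ESEM. Complete reports, deferred charges, and randomization each remove the logarithmic loss. We do not determine the best ratio with deferred charges, and our upper bounds do not cover exchange with privately informed suppliers.

## Appendix

### A. Proof of Lemma 1

Let $a$ and $b$ be types of user $j$ that each receive at least $k\ge1$ steps. Let $C_k(a)$ and $C_k(b)$ be their total charges for the first $k$ steps. Obtain $a^\eta$ and $b^\eta$ by replacing all entries after the $k$th with an admissible tail of sum at most $\eta$.

The center sees no part of the tail before it delivers and charges for step $k$. Hence $b^\eta$ receives at least $k$ steps and pays between $C_k(b)$ and $C_k(b)+\eta$. The same holds for $a^\eta$ with $C_k(a)$. Since $a^\eta$ cannot gain by imitating $b^\eta$,
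$$\sum_{l\le k}a_l+\eta-C_k(a)\ge\sum_{l\le k}a_l-C_k(b)-\eta .$$
Letting $\eta\to0$ and exchanging $a$ and $b$ shows that $C_k$ does not depend on the type.

Set $C_0=0$ and $p_k=C_k-C_{k-1}$, with $p_k=\infty$ if no type receives $k$ steps. By imitating $b^\eta$, any type obtains utility at least $\sum_{l\le k}(\varphi_{j,l}-p_l)-\eta$. Truthful utility is also nonnegative, which covers $k=0$. The maximization property follows from EPIC. ∎

### B. Proof of Lemma 2

Run the mechanism on the types $\ell_ih$. Call the delivery of a $k$th step *expensive* if its charge is at least $zh_k$. Let $\mathbf y$ be the allocation just before the first expensive delivery, or the final allocation if there is none.

We first show that $y_i\le x_i(\min\{\ell_i,z\},\boldsymbol\ell_{-i})$. If $\ell_i\le z$, this follows from irrevocability. Otherwise, note that the prices of user $i$ satisfy $p_k<zh_k$ for all $k\le y_i$. By Lemma 1, type $zh$ receives at least $y_i$ steps.

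Since $h_1\le(1+\epsilon)h_m$, it now suffices to prove
$$V:=h_1\sum_i\ell_i(y_i+1)\ge zh_mm/R .$$

*Case i*: There is no expensive delivery. Then $V\ge W\ge\mathrm{OPT}/R\ge zh_mm/R$, because some $\ell_i\ge z$.

*Case ii*: The first expensive delivery goes to user $j$. Its charge does not exceed its report, so $\ell_j\ge z$. For each $i\ne j$, replace the entries after position $y_i+1$ with a tail of sum at most $\eta$. The run is unchanged up to and including that delivery. Against these modified types, user $j$ therefore has $p_{y_j+1}\ge zh_{y_j+1}$.

Now give user $j$ the type $z'h$ with $0<z'<z$. By Lemma 1 its prices are unchanged. It cannot receive step $y_j+1$, since the charge would exceed its report. Whatever the other users receive, the sum-valuation is at most $V+N\eta$. The optimum is at least $z'h_mm$, so $V+N\eta\ge z'h_mm/R$. Let $\eta\to0$ and $z'\to z$. ∎

### C. Proof of Theorem 1

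Draw the $\ell_i\in[1,M]$ independently with $\Pr(\ell_i\ge t)=t^{-2}$ for $1\le t\le M$. This distribution has density $2t^{-3}$ on $[1,M)$ and an atom at $M$. Define
$$c(t)=\sum_i\mathbb E\big[x_i(t,\boldsymbol\ell_{-i})+1\big].$$
Independence and the supply constraint give
$$\int_1^M2t^{-3}c(t)\,dt\le m+N.\tag{9}$$

Fix $z\in[1,M]$. The left-hand side of (3) is always nonnegative, and (3) holds with probability at least $1-(1-z^{-2})^N$. Also, $\mathbb E[\ell_i\mathbf 1\{\ell_i\ge z\}]\le2/z$. Taking expectations yields
$$\int_1^z2t^{-2}c(t)\,dt+\frac{2c(z)}z\ge\frac{zm}{(1+\epsilon)R}\Big(1-(1-z^{-2})^N\Big).$$

Multiply by $z^{-2}$ and integrate over $[1,M]$. Since $\int_t^Mz^{-2}dz\le1/t$, each of the two terms on the left contributes at most the integral in (9). Thus
$$2(m+N)\ge\frac m{(1+\epsilon)R}\int_1^M\frac{1-(1-z^{-2})^N}{z}\,dz .$$
This holds for all $M$ and $\epsilon$. With $u=z^{-2}$, the last integral tends to
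$$\frac12\int_0^1\frac{1-(1-u)^N}{u}\,du=\frac{H_N}2$$
as $M\to\infty$. Letting $\epsilon\to0$ proves (4). If $m\ge N\ln N$, the bound is at least $(\ln N)^2/(4(1+\ln N))\ge\frac14(\ln N-1)$. ∎

### D. Proof of Lemma 3

Recursion (5) is monotone: if $G_k\le\tilde G_k$ pointwise for all $k$, then $\lambda_k\le\tilde\lambda_k$ for all $k$. To see this, assume $\lambda_{k-1}\le\tilde\lambda_{k-1}$. If $\lambda_k\le\tilde\lambda_{k-1}$, there is nothing to prove. Otherwise,
$$K(\lambda_k-\tilde\lambda_{k-1})\le K(\lambda_k-\lambda_{k-1})\le G_k(\lambda_k)\le\tilde G_k(\lambda_k),$$
so $\lambda_k\le\tilde\lambda_k$.

The $q$th largest entry for $\mathcal U_{-j}$ lies between the $(q+1)$th and the $q$th largest entries for $\mathcal U$. Hence $G_k^{\mathcal U,r+1}\le G_k^{\mathcal U_{-j},r}\le G_k^{\mathcal U,r}$, and
$$\lambda_k^{r+1}\le\lambda_k^{\mathcal U_{-j},r}\le\lambda_k^r.\tag{10}$$
Every $\lambda_k^{\mathcal S,r}$ is nondecreasing in $k$ and, by monotonicity, nonincreasing in $r$. So the prices (7) do not decrease over the rounds.

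We now use induction over the rounds. In round $T$ all prices are zero. Suppose the rounds before round $r$ used the prices (7). Fix $j$ and write $\mu_k=\lambda_k^{\mathcal U_{-j},r-1}$.

Consider $i\ne j$ and $k\le s_{r+1}$ with $\varphi_{i,k}>\mu_{k-1}$. Step $k$ belongs to a round $r'\ge r+1$ with $s_{r'+1}\le k-1$. By (10),
$$p_{i,r'}\le\lambda_{k-1}^{r'-1}\le\lambda_{k-1}^{r}\le\mu_{k-1}<\varphi_{i,k}.$$
The earlier steps of user $i$ have no smaller values and no larger prices. Therefore step $k$ was delivered to $i$ before round $r$.

In (5), $\mu_k$ depends only on $\mu_{k-1}$ and on the entries that exceed $\mu_{k-1}$. All these entries belong to delivered steps. By induction on $k$, entering zero for the undelivered steps does not change $\mu_k$ for $k\le s_{r+1}$. Thus $p_{j,r}$ is computed correctly.

Finally, if $\mu_k>\mu_{k-1}$, then $G_k^{\mathcal U_{-j},r-1}(\mu_k)$ sums only delivered values. So $K(\mu_k-\mu_{k-1})$ is always at most the total value of the delivered $k$th steps. Summing over $k\le s_{r+1}$ gives $Kp_{j,r}\le W$. ∎

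### E. Proof of Lemma 4

Write $\lambda_k=\lambda_k^r$. Let $\varphi_{(q),k}$ be the $q$th largest entry of $(\varphi_{i,k})_{i\in\mathcal U}$, which is nonincreasing in $k$. Define
$$\mathcal A_k=\{q>r:\varphi_{(q),k}>\lambda_k\},\qquad g_k=\sum_{q\in\mathcal A_k}\varphi_{(q),k}.$$
The sets $\mathcal A_k$ shrink as $k$ grows, so $n_k=|\mathcal A_k|$ and $g_k$ are nonincreasing.

The inequality in (5) fails for every $z>\lambda_k$. Letting $z\downarrow\lambda_k$ gives
$$g_k\le K(\lambda_k-\lambda_{k-1}).\tag{11}$$
If $\lambda_1=0$, then $g_1=0$, all $\mathcal A_k$ are empty, and the lemma holds.

Otherwise, put $u_k=g_k/\lambda_k$ and $\Phi_k=u_k-n_k$. Summing (11) gives $kg_k\le K\lambda_k$. Hence $n_k\le u_k\le K/k$ and $0\le k\Phi_k\le K$.

For $k\ge2$, (11) implies $\lambda_k/\lambda_{k-1}\ge1+u_k/K$. Consequently,
$$\Phi_{k-1}\ge\sum_{q\in\mathcal A_k}\Big(\frac{\varphi_{(q),k}}{\lambda_{k-1}}-1\Big)=u_k\frac{\lambda_k}{\lambda_{k-1}}-n_k\ge\Phi_k+\frac{u_k^2}K .$$
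It follows that
$$(k-1)\Phi_{k-1}-k\Phi_k\ge n_k+\frac{(k-1)u_k^2}K-u_k\ge n_k-\frac K{4(k-1)}.$$
Summing over $A<k\le B$ and using $A\Phi_A\le K$ proves (8). ∎

### F. Proof of Lemma 5

Since $f(T)\le1/N$ and $N\le K$, round $T$ delivers at most $Ns_T\le2K$ steps.

Divide the other rounds into blocks as follows. Start with $r=T$. Set $\underline r=\lceil(1+\ln r)^3\rceil$ if $r>400$, and $\underline r=1$ otherwise. In both cases $\underline r<r$. The rounds $t$ with $\underline r\le t<r$ form a block. Repeat with $r$ replaced by $\underline r$ until it equals $1$. Two iterations take any large $r$ below $\ln r$, so the number of blocks is $B_N=O(\log^*N)$.

Fix a block and define $n_k$ using its value of $r$. By (10), a user $j$ who receives a step in round $t$ of the block satisfies
$$\varphi_{j,s_{t+1}}>p_{j,t}\ge\lambda^t_{s_{t+1}}\ge\lambda^r_{s_{t+1}} .$$
There are at most $\min\{r,N\}+n_{s_{t+1}}$ such users, and each receives at most $\Delta_t=s_t-s_{t+1}$ steps in that round. The block therefore delivers at most
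$$\min\{r,N\}\,s_{\underline r}+\sum_t\Delta_tn_{s_t}+\sum_t\Delta_t\big(n_{s_{t+1}}-n_{s_t}\big)\tag{12}$$
steps. We bound the three terms separately.

*First term*: If $r>400$, then $f(\underline r)\le1/r$, and the term is at most $K+N\le2K$. In the last block it is at most $400K$.

*Second term*: Since $n_k$ is nonincreasing, Lemma 4 bounds this term by
$$\sum_{k=s_r+1}^{s_{\underline r}}n_k\le K+\frac K4\sum_{k=s_r}^{s_{\underline r}-1}\frac1k .$$

*Third term*: Write it as the sum of $\Delta_t$ over all $t$ and all integers $q\in(n_{s_t},n_{s_{t+1}}]$. Each $q\in\{1,\dots,N\}$ occurs at most once. For such $t$ and $q$, Lemma 4 gives $q\le K/s_{t+1}\le1/f(t+1)$. Thus $f(t+1)\le1/q$ and $(t+1)^{1/3}\ge1+\ln q$.

The function $|f'|$ is decreasing, $f(t)\le e^{1/3}f(t+1)$, and $t+1\le2t$. Therefore
$$f(t)-f(t+1)\le\frac{f(t)}{3t^{2/3}}\le\frac{(4e)^{1/3}}{3}\cdot\frac{f(t+1)}{(t+1)^{2/3}}\le\frac1{q(1+\ln q)^2}.$$
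Hence $\Delta_t\le1+K/(q(1+\ln q)^2)$. As $\sum_{q\ge1}1/(q(1+\ln q)^2)\le2$, the third term is at most $N+2K\le3K$.

Over all blocks, the harmonic sums add up to
$$\sum_{k=s_T}^{K-1}\frac1k\le1+\ln\frac K{s_T}\le T^{1/3}\le2+\ln N .$$
The lemma thus holds with $\Gamma_N=\frac14\ln N+6B_N+401$. ∎

### G. Proof of Theorem 2

For large $N$ we have $\Gamma_N\le\ln N$, so $K=\lfloor m/\Gamma_N\rfloor\ge N$. By Lemma 5, TPM delivers at most $m$ steps for all types. It uses only local reports, and each charge lies between zero and the report. Hence it is stepwise.

By Lemma 3, the prices of user $j$ depend only on the types of $\mathcal U_{-j}$. User $j$ receives exactly those steps $k\le K$ whose reported value exceeds their price. No report can give it a larger utility than the truthful one, so TPM is EPIC.

If $x_j<K$, then $\varphi_{j,x_j+1}$ is at most the price of that step, which is at most $W/K$. If $x_j=K$, then $\varphi_{j,K+1}\le W/K$ by concavity. By (2), the ratio is at most
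$$1+\frac mK\le1+\Gamma_N\Big(1+\frac1N\Big)=\frac14\ln N+O(\log^*N).\qquad∎$$

### H. Proof of Theorem 3

Rank the pairs $(i,k)$ by decreasing $\varphi_{i,k}$, breaking ties in favor of smaller $i$ and then smaller $k$.

*Parameters*: Let $w_1=6$ and $w_{b+1}=2^{w_b/2}$, which gives $6,8,16,256,\dots$. Let $J=O(\log^*N)$ be the number of indices $b$ with $2^{w_b}\le N$. Put $Q=m/(8J+2)$ and $\kappa_b=Q2^{-w_b}$. For large $N$, we have $\kappa_1\ge1$ and $m\ge2N$.

A step $k\le\kappa_1$ has *level* $w(k)=\lfloor\log_2(Q/k)\rfloor$. It lies in *block* $b$ if $w_b\le w(k)<w_{b+1}$. Define $d_6=Q$, and $d_{w+1}=d_w+2\kappa_b$ for $w_b\le w<w_{b+1}$. Then
$$Q\le d_w\le Q+2Q\sum_b2^{-w_b/2}<1.4Q .$$

*Scans*: The scan $(b,\mathcal S)$ visits the pairs $(i,k)$ with $i\in\mathcal S$ and $k\le\kappa_b$ in rank order. It accepts a pair if the number accepted so far is less than $d_{w(k)}$. Let $Y_b^{\mathcal S}(e)$ count the accepted pairs ranked above a pair $e$.

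Compare a scan with one from which some pairs are removed. At a removed pair, the difference of the counts grows by at most one. At a common pair, a zero difference stays zero, and a positive difference stays the same or falls by one. Therefore
$$Y_{b+1}^{\mathcal S}\le Y_b^{\mathcal S},\qquad Y_b^{\mathcal U}-\kappa_b\le Y_b^{\mathcal U_{-j}}\le Y_b^{\mathcal U}.\tag{13}$$

*Allocation*: Steps $k>\kappa_1$ are not delivered. A pair $e=(j,k)$ of level $w$ and block $b$ is delivered exactly when
$$Y_b^{\mathcal U_{-j}}(e)<d_w+\kappa_b.\tag{14}$$
Replacing $k$ by a smaller index cannot increase the left-hand side or decrease the right-hand side. So each user receives an initial segment of its steps.

If $e$ is accepted in some scan $(b',\mathcal U_{-i})$, then $b'\le b$, and (13) gives
$$Y_b^{\mathcal U_{-j}}(e)\le Y_b^{\mathcal U}(e)\le Y_{b'}^{\mathcal U_{-i}}(e)+\kappa_b<d_w+\kappa_b .$$
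Thus every pair accepted in such a scan is delivered.

The center can now implement (14) from local reports. It repeatedly examines the best next pair among the users not yet refused, and it updates all scans $(b,\mathcal U_{-i})$. The unseen pairs of a refused user are accepted in none of these scans, so they can be skipped. At the end, all these scans are known completely.

*Charges*: For a delivered pair $e$, charge the value of the $\lceil d_w+\kappa_b\rceil$th pair accepted in the scan $(b,\mathcal U_{-j})$, or zero if there is none. This price does not depend on the type of $j$. By (14), a step is delivered if its value is above the price and is not delivered if its value is below it. The mechanism is therefore EPIC, and its charges lie in the required range.

*Supply*: Suppose the last pair $e$ delivered to user $j$ has level $w$ and block $b$. By (13) and (14), $Y_b^{\mathcal U}(e)<d_{w+1}$. Every $k\le x_j/2$ has level at least $w+1$, so the scan $(b,\mathcal U)$ accepts at least $\lfloor x_j/2\rfloor$ pairs of user $j$.

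A scan accepts at most $2Q$ pairs. The users whose last step lies in the first $J$ blocks therefore hold at most $4QJ+N$ steps. Every other user holds fewer than $Q/N$. The total is at most $(4J+1)Q+N\le m$.

*Ratio*: If (14) fails for $e$, then at least $Q$ better pairs are delivered, so the value of $e$ is at most $W/Q$. A user who holds $\lfloor\kappa_1\rfloor$ steps has next value at most $W/\lfloor\kappa_1\rfloor\le128W/Q$. By (2), the ratio is at most $1+128(8J+2)$. ∎

### I. Proof of Theorem 4

For large $N$, we have $m\ge\max\{2N,10^4\}$. Rank the pairs as in Appendix H. Let $Q=\lfloor m/7\rfloor$, and let $L$ be the largest integer with $2^L\le Q/1100$. For $0\le t\le L$, put $q_t=\frac14\,2^{-(L-t)/2}$. These numbers sum to less than one.

*Mechanism*: Independently assign each user to stage $t$ with probability $q_t$, and to no stage with the remaining probability. Maintain a cutoff pair $e$, initially a dummy of value zero ranked below all pairs.

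In stage $t=0,\dots,L$, visit the users of that stage in index order. User $i$ receives steps $k\le2^t$ as long as $(i,k)$ ranks above $e$ and supply remains. It pays the value of $e$ for each step. If the stage delivers at least $\lceil2q_tQ\rceil$ pairs, then after the stage $e$ is replaced by the $\lceil2q_tQ\rceil$th best of them.

For each assignment, a user faces a price and a quantity limit that do not depend on its reports. Each realization is therefore stepwise and EPIC.

*Sampling*: Let $\mathcal E_t(z)$ consist of the $z$ best pairs with $k\le2^t$, or of all such pairs if there are fewer. Let $Z_t(z)$ count those whose user is in stage $t$. Its mean is $q_t|\mathcal E_t(z)|$, and its variance is at most $q_t2^tz$.

Call the assignment *good* if $Z_t(z)$ differs from its mean by less than $q_tQ$ for all $t$ and all $z\in\{Q,3Q,6Q\}$. By Chebyshev's inequality, the assignment fails to be good with probability at most
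$$\sum_t\frac{10\cdot2^t}{q_tQ}\le\frac{137\cdot2^L}{Q}<\frac18 .$$

*Invariant*: For a good assignment, we claim that at the start of each stage $t$:

1. At most $6Q$ pairs with $k\le2^t$ rank above $e$.
2. All pairs of $\mathcal E_L(Q)$ rank above $e$.

Both hold initially, since $N\le6Q$. Suppose they hold through stage $t$. Each stage $t'\le t$ then requests at most $Z_{t'}(6Q)<7q_{t'}Q$ steps, so the supply does not run out.

Let $e'$ be the cutoff after stage $t$. If $e'\ne e$, then $e'\notin\mathcal E_t(Q)$, because $Z_t(Q)<2q_tQ$. So at least $Q$ pairs with $k\le2^L$ rank above $e'$, and property 2 persists.

If more than $3Q$ pairs with $k\le2^t$ ranked above $e'$, then at least $Z_t(3Q)>2q_tQ$ pairs delivered in stage $t$ would rank above $e'$. This contradicts the update rule. The pairs of one user above $e'$ form an initial segment, so doubling the limit $2^t$ at most doubles their number. Property 1 persists as well.

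*Ratio*: A pair of $\mathcal E_L(Q)$ is delivered whenever the assignment is good and its user is in stage $L$. This has probability at least $\frac14-\frac18$. Hence $\mathbb E[W]\ge V/8$, where $V$ is the total value of $\mathcal E_L(Q)$.

Regard $\mathcal E_L(Q)$ as an allocation. The next step of any user is worth at most $V/2^L$, since either that user holds $2^L$ steps or the allocation contains $Q$ better pairs. As $2^L>m/17600$, (2) gives $\mathrm{OPT}\le17601\,V\le8\cdot17601\,\mathbb E[W]$. ∎
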